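# Variation-Free Submodular Online Learning in Open Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much regret is caused by agent turnover alone when a team with a submodular utility learns from a budget of counterfactual marginal queries. Existing bounds charge the learner for the movement of the stagewise optimum, which a single arrival can rearrange completely. We show that this charge is avoidable. In our algorithm, each agent plays the action with the largest marginal gain it has ever observed. With $K$ arrivals over $T$ rounds, $m$ actions per agent, $Q\le m$ queries per round and utilities at most one, its $1/2$-approximate dynamic regret is $\widetilde O(\sqrt{mKT/Q})$. The bound has no variation term, depends only logarithmically on the team size, and holds against adaptive arrivals and departures. A lower bound shows that the factor $1/2$ is optimal, and so is the rate up to logarithms. Averaging the marginal gains is not enough: in a coverage task, agents with no regret over their lifetimes can remain at $0.318$ of the optimum.

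## 1. Introduction

In cooperative task allocation, the value of an action depends on what the other agents already do. Submodular utilities describe this overlap. A natural learning signal is the counterfactual marginal gain: what an agent would add with a given action if everyone else stayed put.

Liu et al. (2026a) limit the number of such evaluations per round in a team whose members come and go. Their regret bound is the sum of a query term and a term measuring the variation of the stagewise optimal policy. Other guarantees for online coordination contain a similar term (Xu et al., 2023; Zhang et al., 2025; Liu et al., 2026b). One newcomer can change the optimal action of every incumbent, so these bounds can be vacuous even when arrivals are rare. A learner with a small budget cannot even inspect the incumbents after each arrival. This raises our question: *if only the team changes, can regret be bounded by the number of arrivals, however much the optimum moves?*

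The closest result in spirit is due to Lykouris et al. (2016), who study games whose players are replaced at random. They compare learners with a slowly changing approximate optimum, and pay its approximation loss on top of the price of anarchy. Fully dynamic algorithms for matroid constraints attain the factor $1/4-\varepsilon$ (Dütting et al., 2023), and polylogarithmic amortized update time is now possible (Banihashem et al., 2026). Those algorithms handle more general updates, but they evaluate partial teams, which counterfactual feedback does not allow. For a static problem over general matroids, $1/2$ is the best factor attainable by polynomially many queries on bases (*The Origin Matters*, 2027). None of these results determines the cost of turnover under counterfactual feedback.

**Contribution.** We answer the question positively and find the rate.

- We give a parameter-free algorithm that keeps one number per agent and favors recent arrivals when it allocates queries. Its regret bound depends on the number of arrivals and not on the movement of the optimum.
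- We prove a lower bound that matches up to logarithms, in a range of parameters where each agent-action pair can be queried many times. It holds for every learner that uses counterfactual queries.
- We construct a coverage task in which every agent plays the action with the best average gain, yet the team obtains about $0.318$ of the optimum.

**Organization.** Section 2 states the problem and Section 3 recalls budgeted feedback. Section 4 presents the algorithm and Section 5 its guarantees. Section 6 treats the coverage example, and Section 7 concludes. Proofs are in the appendices.

## 2. Setup and Problem Statement

There are rounds $t=1,\dots,T$. The set $\mathcal N_t$ of active agents has size at most $n$. Agent $i$ is active during one interval of rounds and has a nonempty action set $\mathcal A_i$ of size at most $m$. At most $K$ agents ever appear, counting the initial team, and we number them in order of arrival.

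Let $\Omega_t=\{(i,a):i\in\mathcal N_t,\ a\in\mathcal A_i\}$. A joint action $A\subseteq\Omega_t$ has exactly one pair per active agent, and $A^{-i}$ is $A$ without the pair of agent $i$. The team utility is $F_t:2^{\Omega_t}\to\mathbb R$. We write $F_t(S\mid A)=F_t(S\cup A)-F_t(A)$, and $\mathrm{OPT}_t$ is the largest utility of a joint action.

**Assumption 1 (Stage utility).** Each $F_t$ is normalized, monotone and submodular. There are $L,U>0$ such that $F_t((i,a)\mid A^{-i})\le L$ for all pairs and joint actions, and $\mathrm{OPT}_t\le U$.

We allow $U=\infty$ and set
$$B=\min\{U,\,2nL\}.$$

**Assumption 2 (Only the team changes).** $F_t(S)=F_{t+1}(S)$ for all $S\subseteq\Omega_t\cap\Omega_{t+1}$.

Assumption 2 isolates the effect of openness. An agent that returns, or whose own actions or footprints change, counts as a new arrival. Some assumption of this kind is needed: otherwise one agent facing a fresh utility in every round already has linear regret.

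The team and the utility of round $t$ may be chosen by an adversary who has seen everything that happened before round $t$.

**Problem 1 (Variation-free online learning).** Choose joint actions $A_t$ so that the $1/2$-approximate dynamic regret
$$
\mathrm{Reg}^{1/2}_T=\mathbb E\sum_{t=1}^T\Big(\tfrac12\mathrm{OPT}_t-F_t(A_t)\Big)
$$
is bounded in terms of $K$, with no reference to how the optimal joint actions vary.

This is the regret of Liu et al. (2026a), since the best product policy has expected utility $\mathrm{OPT}_t$. We will bound the larger quantity
$$
\mathrm{Reg}^{+}_T=\mathbb E\sum_{t=1}^T\Big(\tfrac12\mathrm{OPT}_t-F_t(A_t)\Big)_+ ,
$$
in which good rounds cannot compensate for bad ones.

## 3. Preliminaries: Budgeted Counterfactual Feedback

The learner sees the team and its action sets. It learns about $F_t$ only through at most $Q$ queries per round. In the protocol of Liu et al. (2026a), querying $(i,a)$ returns
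$$
h_{i,a,t}=F_t\big((i,a)\mid A_t^{-i}\big),
$$
where $A_t$ is the executed joint action. We also consider *sequential queries*, which may be chosen adaptively within a round and may each use any joint action in place of $A_t$. In both protocols, all other active agents are present in every query.

Liu et al. form an unbiased gradient estimate from these values and apply KL mirror ascent with step size $\eta$. For $n$ agents with $m$ actions, their bound reads
$$
\mathrm{Reg}^{1/2}_T\le\frac{D_1+\mathcal V_T^{\rm open}}{2\eta}+\frac{(e-2)\eta L^2}{2}\cdot\frac{n^2mT}{Q}. \tag{1}
$$
Here $D_1$ is the initial KL divergence from the optimal policy. The term $\mathcal V_T^{\rm open}$ accumulates the increases of this divergence caused by changes of the optimum and the team. For every $\eta$, the right side of (1) is at least of order $nL\sqrt{m(D_1+\mathcal V_T^{\rm open})T/Q}$.

The optimum can move much faster than the team. Suppose each incumbent can cover either of two private cells of equal weight, and a visitor covers one cell of each incumbent. Replacing the visitor can flip every incumbent's optimal action. One replacement every $n$ rounds then makes the total movement linear in $T$.

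## 4. Policy Learning With Records

Each agent stores a current action and a *record* $v_i$, the largest marginal gain it has observed. Let $\mathrm{rank}_t(i)$ be the position of $i$ when $\mathcal N_t$ is listed from newest to oldest, and let $H_k=\sum_{j\le k}1/j$.

> **Algorithm 1 (Learning with records), round $t$.**
> 1. Give each newly arrived agent an arbitrary action and the record $v_i=0$.
> 2. Execute the joint action $A_t$ formed by the current actions.
> 3. Draw one agent $i\in\mathcal N_t$ with probability $1/\big(H_{|\mathcal N_t|}\,\mathrm{rank}_t(i)\big)$.
> 4. Query $\min\{Q,|\mathcal A_i|\}$ of its actions, drawn uniformly without replacement.
> 5. If the largest answer $h_{i,a,t}$ exceeds $v_i$, make $a$ the action of $i$ and set $v_i=h_{i,a,t}$.

With $q=\min\{Q,m\}$, every pair of an active agent $i$ is queried with probability at least
$$
\rho_{i,t}=\frac{q}{mH_n\,\mathrm{rank}_t(i)}. \tag{2}
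$$

Records are never lowered, even when the circumstances that produced them are long gone. Their sum nevertheless remains a lower bound on the team utility (Lemma 5).

The rule has two ancestors. Keeping the best payoff ever seen is the idea of distributed Q-learning (Lauer and Riedmiller, 2000). Storing an element's marginal gain at the time of its selection is standard in streaming maximization (Chakrabarti and Kale, 2015). Our contribution is to show that, combined with (2), the rule withstands arbitrary turnover.

## 5. Performance Analysis

Define the logarithmic factor
$$
\lambda_T=\big(1+\lceil\log_2n\rceil\big)\,H_n\,\big(1+4\ln(1+nT)\big).
$$

**Theorem 1 (Variation-free regret bound).** Under Assumptions 1–2, Algorithm 1 satisfies
$$
\mathrm{Reg}^{1/2}_T\le\mathrm{Reg}^+_T\le3B\sqrt{\frac{\lambda_T\,mKT}{\min\{Q,m\}}}.
$$

For $Q\le m$, this improves on (1) in two ways, up to logarithms. The quantity $D_1+\mathcal V_T^{\rm open}$ becomes the number of arrivals. The scale $nL$ becomes $B$, which is smaller by a factor of order $n$ when one agent can contribute a constant share of the utility.

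If no marginal gain exceeded its agent's record, the classical local-search argument (Fisher et al., 1978) would give the factor $1/2$. Random queries ensure that each agent's record is rarely exceeded by much. The difficulty is that a different agent might have a large unnoticed gain in every round. Lemma 6 rules this out. If many such gains occurred at different times, they could be assembled into one joint action worth more than the optimum.

Sequential queries remove the restriction $Q\le m$.

**Corollary 2 (Regret bound with sequential queries).** Under Assumptions 1–2, for every $Q\ge1$ there is a learner with $Q$ sequential queries per round and
$$
\mathrm{Reg}^+_T\le3B\sqrt{\lambda_{QT}\,mKT/Q}.
$$

Thus, even if an agent arrives in every round, $\widetilde O(m/\varepsilon^2)$ queries per round keep the average shortfall from $\frac12\mathrm{OPT}_t$ below $\varepsilon B$. Full feedback would take up to $nm$ queries.

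**Optimality.** The ratio $r=QT/(mK)$ is the total budget per agent-action pair. The bounds above give regret $\widetilde O(B/\sqrt r)$ per round. Since queries are exact, one might expect a few queries per pair to be enough. They are not.

**Theorem 3 (Regret lower bound).** There is an absolute constant $c_0$ with the following property. Let $m^2\le K\le T$ and $1\le r\le m/c_0$. For every randomized learner with $Q$ sequential queries per round, there is an instance, fixed in advance and satisfying Assumptions 1–2 with $B=5$, on which
$$
\mathrm{Reg}^{1/2}_T\ge\frac1{c_0}\sqrt{\frac{mKT}{Q}}.
$$

In this range, with teams of up to $K$ agents, the minimax regret is therefore $\widetilde\Theta(B\sqrt{mKT/Q})$. This holds for sequential queries, and for the original protocol when $Q\le m$. The regret in Theorem 3 is positive and $r$ can be arbitrarily large, so no constant factor above $1/2$ is attainable.

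## 6. A Cooperative Coverage Example

Unbiased estimates lead each agent toward the action with the best *average* marginal gain. In a closed system with a fixed utility, a profile of such actions obtains half of the optimum. In an open system it need not.

Let $\kappa\approx0.3178$ be the root in $(0,1)$ of $\kappa(2-\ln\kappa)=1$. The same number appears in online submodular maximization with free disposal (Chan et al., 2018).

**Proposition 4 (Averaging loses the factor $1/2$).** For every $\varepsilon>0$ there is an open system with a weighted coverage utility, satisfying Assumptions 1–2, in which every agent has a default action $0$. When all agents play their defaults,

1. $\sum_{t:\,i\in\mathcal N_t}h_{i,a,t}\le\sum_{t:\,i\in\mathcal N_t}h_{i,0,t}$ for every agent $i$ and action $a$;
2. $F_t(A_t)\le(\kappa+\varepsilon)\,\mathrm{OPT}_t$ in every round.

Hence no analysis that uses only the agents' regret against fixed actions can give a factor above $\kappa$. In the example, younger agents often cover the cells of a valuable action and lower its average gain. Such overlap cannot lower a record.

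## 7. Conclusion

When only the team changes, the movement of the stagewise optimum need not enter the regret. Records and recency-weighted queries attain the factor $1/2$ at the rate $\sqrt{mKT/Q}$ up to logarithms, and neither can be improved in general.

The results rely on exact marginal gains and on Assumption 2, so they do not cover the arbitrary state changes allowed in (1). The logarithmic factors, the rate for $r>m/c_0$, and the rate for $Q>m$ in the original protocol remain open.

## Appendix A. Proofs of Theorem 1 and Corollary 2

We first prove three lemmas. Let $v_{i,t}$ be the record of agent $i$ when $A_t$ is executed, and let $M_{i,t}=\max_ah_{i,a,t}$. Both are at most $\min\{L,U\}\le B$. By monotonicity and submodularity,
$$
F_t((i,a)\mid A_t)\le M_{i,t}\quad\text{for all }(i,a)\in\Omega_t. \tag{3}
$$
Put $\nu=B/(nT)$. For $i\in\mathcal N_t$, define the relative excess
$$
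\theta_{i,t}=\Big(1-\frac{v_{i,t}+\nu}{M_{i,t}+\nu}\Big)_+\in[0,1],
\qquad\text{so that}\qquad
(1-\theta_{i,t})M_{i,t}\le v_{i,t}+\nu. \tag{4}
$$
For inactive agents set $\theta_{i,t}=\rho_{i,t}=0$.

**Lemma 5 (Records certify utility).** In every round, $\sum_{i\in\mathcal N_t}v_{i,t}\le F_t(A_t)$.

*Proof.* At most one record changes per round. List the active agents with positive records as $i_1,\dots,i_p$, in order of the rounds $t_1<\dots<t_p<t$ of their last changes. Let $e_j$ be the pair of $i_j$ in $A_t$.

Agents $i_1,\dots,i_j$ are active throughout $[t_j,t]$, and $e_1,\dots,e_{j-1}\in A_{t_j}^{-i_j}$. Submodularity and Assumption 2 give
$$
v_{i_j,t}=F_{t_j}(e_j\mid A_{t_j}^{-i_j})\le F_t(e_j\mid\{e_1,\dots,e_{j-1}\}).
$$
Sum over $j$ and use monotonicity. ∎

The next lemma holds for every realization of the process.

**Lemma 6 (Rare excesses have small total value).** Let $C\subseteq\mathcal N_{t_0}$, and let $J$ be a set of rounds $t\ge t_0$ with $\mathrm{OPT}_t\le B$. For $t\in J$, let $O_t$ contain one pair for each agent of $C\cap\mathcal N_t$, and put
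$$W_t=\sum_{i\in C\cap\mathcal N_t}(v_{i,t}+\nu).$$
Suppose $\Theta\ge1$ and $\sum_{t\in J}\theta_{i,t}\le\Theta$ for all $i\in C$. Then, for every $\varepsilon\in(0,1)$,
$$
(1-\varepsilon)\sum_{t\in J}F_t(O_t\mid A_t)\le\sum_{t\in J}W_t+\frac{2B\Theta}{\varepsilon}.
$$

*Proof.* All expectations in this proof refer to the following auxiliary experiment. *Select* each round $t\in J$ with probability $p=\varepsilon/\Theta$. *Flag* each agent $i\in C$ in each round $t\in J$ with probability $\theta_{i,t}$. All these choices are independent. Assign each agent to the first selected round in which it is flagged, if there is one.

Let $X_t\subseteq O_t$ consist of the pairs whose agents are flagged in round $t$. Let $P_t\subseteq X_t$ consist of those whose agents are assigned to $t$, and let $Y_t=\bigcup_{s>t}P_s$. An agent appearing in $Y_t$ is active at $t_0$ and at some round after $t$, so $Y_t\subseteq\Omega_t$. Write $\mathbb E_t$ for expectation conditional on $t$ being selected.

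*Unflagged agents.* By subadditivity, (3) and (4),
$$
F_t(O_t\mid A_t)\le\mathbb E_tF_t(X_t\mid A_t)+W_t. \tag{5}
$$

*Agents assigned earlier.* Condition on $X_t$ and on $t$ being selected. Each pair of $X_t$ then belongs to $P_t$ with probability at least $1-p\Theta=1-\varepsilon$. Order $X_t$ as $e_1,e_2,\dots$. Submodularity gives
$$F_t(P_t\mid A_t)\ge\sum_{j:\,e_j\in P_t}F_t(e_j\mid A_t\cup\{e_1,\dots,e_{j-1}\}).$$
Taking expectations,
$$
(1-\varepsilon)\,\mathbb E_tF_t(X_t\mid A_t)\le\mathbb E_tF_t(P_t\mid A_t). \tag{6}
$$

*Agents assigned later.* Given that $t$ is selected, agent $i$ appears in $Y_t$ only if it is not flagged in round $t$ and is flagged in a later selected round. This has probability at most $(1-\theta_{i,t})\varepsilon$. By (3) and (4),
$$
\mathbb E_tF_t(Y_t\mid A_t)\le\varepsilon W_t. \tag{7}
$$

*Telescoping.* The function $G_t=\min\{F_t,2B\}$ is monotone and submodular. The set $P_t\cup Y_t$ has at most one pair per agent, so $F_t(A_t\cup P_t\cup Y_t)\le2\,\mathrm{OPT}_t\le2B$. Therefore
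$$
\begin{aligned}
F_t(P_t\mid A_t)&\le F_t(Y_t\mid A_t)+G_t(P_t\mid A_t\cup Y_t)\\
&\le F_t(Y_t\mid A_t)+G_{t_0}(P_t\mid Y_t).
\end{aligned} \tag{8}
$$
The last step uses submodularity and Assumption 2, as all agents in $P_t\cup Y_t$ are active throughout $[t_0,t]$.

Combining (5)–(8) gives
$$(1-\varepsilon)F_t(O_t\mid A_t)\le W_t+\mathbb E_tG_{t_0}(P_t\mid Y_t).$$
Finally, $P_t$ is empty when $t$ is not selected, so
$$
p\sum_{t\in J}\mathbb E_tG_{t_0}(P_t\mid Y_t)=\mathbb E\sum_{t\in J}G_{t_0}(P_t\mid Y_t)=\mathbb E\,G_{t_0}\Big(\bigcup_{t\in J}P_t\Big)\le2B.
$$
Summing over $t\in J$ proves the lemma. ∎

**Lemma 7 (Excesses are rare).** Let $S=\max_i\sum_t\rho_{i,t}\theta_{i,t}$. Then $\mathbb ES\le4\ln(1+nT)$.

*Proof.* Fix $i$. Let $Z_t$ indicate that $i$ is active and an action attaining $M_{i,t}$ is queried in round $t$. When $Z_t=1$, the record becomes at least $M_{i,t}$. Since $\ln x\ge1-1/x$, the quantity $\ln(v_i+\nu)$ then increases by at least $\theta_{i,t}$. Records are nondecreasing and lie in $[0,B]$, so always
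$$\sum_tZ_t\theta_{i,t}\le\ln(1+nT).$$

Condition on the history up to step 3 of round $t$. This fixes $\theta_{i,t}$ and $\rho_{i,t}$, and $Z_t=1$ with probability at least $\rho_{i,t}$. Using $1-e^{-\theta}\ge\theta/2$ on $[0,1]$, the conditional expectation of $e^{-Z_t\theta_{i,t}}$ is at most $e^{-\rho_{i,t}\theta_{i,t}/2}$. Hence
$$
\mathbb E\exp\sum_t\big(\tfrac12\rho_{i,t}-Z_t\big)\theta_{i,t}\le1,
\qquad\text{and so}\qquad
\mathbb E\exp\Big(\tfrac12\sum_t\rho_{i,t}\theta_{i,t}\Big)\le1+nT.
$$
At most $nT$ agents appear, so $\mathbb Ee^{S/2}\le(1+nT)^2$. Jensen's inequality completes the proof. ∎

**Proof of Theorem 1.** We split the team into groups that only lose members, using the binary decomposition of Bentley and Saxe (1980).

Let $k_t$ be the number of agents that have arrived by round $t$, and let $\ell=\lceil\log_2n\rceil$. Put $k_t^{(j)}=2^j\lfloor k_t/2^j\rfloor$ for $0\le j\le\ell$, and $k_t^{(\ell+1)}=0$. The *levels*
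$$
C_t^j=\{i\in\mathcal N_t:\ k_t^{(j+1)}<i\le k_t^{(j)}\},\qquad j=0,\dots,\ell,
$$
partition $\mathcal N_t$. An agent in level $j$ has rank at most $2^{j+1}$. For $j<\ell$ this follows from $k_t-k_t^{(j+1)}<2^{j+1}$, and for $j=\ell$ from $n\le2^\ell$.

An *epoch* of level $j$ is a maximal interval of rounds on which $k_t^{(j)}$ is constant and positive. There are at most $K/2^j$ epochs, and the level is empty outside them. In an epoch starting at $t_0$, we have $C_t^j=C_{t_0}^j\cap\mathcal N_t$. By (2), the excesses of any agent of $C_{t_0}^j$ over the epoch sum to at most
$$
\Theta_j=2^{j+1}\,\frac{mH_n}{q}\,(1+S).
$$

Let $\mathcal J$ be the set of rounds with $F_t(A_t)<\frac12\mathrm{OPT}_t$. By (3), $\mathrm{OPT}_t\le F_t(A_t)+nL$, so $\mathrm{OPT}_t\le B$ for $t\in\mathcal J$. Split an optimal joint action of round $t$ into parts $O_t^j$ according to the levels. Then
$$
\mathrm{OPT}_t-F_t(A_t)\le\sum_jF_t(O_t^j\mid A_t).
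$$
Apply Lemma 6 to each epoch of each level, taking $J$ to be its rounds in $\mathcal J$. Adding the results and using Lemma 5 and $nT\nu=B$, we obtain
$$
(1-\varepsilon)\sum_{t\in\mathcal J}\big(\mathrm{OPT}_t-F_t(A_t)\big)\le\sum_{t\in\mathcal J}F_t(A_t)+B+\frac{2B}{\varepsilon}\sum_{j=0}^{\ell}\frac K{2^j}\Theta_j .
$$
Let $D=\lambda_TmK/q\ge1$. Rearranging and applying Lemma 7 gives
$$
2\,\mathrm{Reg}^+_T\le\varepsilon BT+B+4BD/\varepsilon .
$$
If $T>4D$, take $\varepsilon=2\sqrt{D/T}$ to get $\mathrm{Reg}_T^+\le2B\sqrt{DT}+B/2\le3B\sqrt{DT}$. Otherwise $\mathrm{Reg}^+_T\le BT/2\le B\sqrt{DT}$. ∎

**Proof of Corollary 2.** In each round, simulate $Q$ rounds of Algorithm 1 with budget one, using the current team and utility. Execute one of the $Q$ simulated joint actions, chosen uniformly. The simulated system has horizon $QT$ and satisfies Assumptions 1–2. The real value of $\mathrm{Reg}^+$ is $1/Q$ times the simulated one, which Theorem 1 bounds by $3B\sqrt{\lambda_{QT}\,mKQT}$. ∎

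## Appendix B. Proof of Theorem 3

We construct a random instance. As in the symmetry-gap method (Vondrák, 2013), its utility treats different actions alike on all sets the learner is likely to query. In addition, a few agents in each phase have a valuable action that can be detected only during that phase, after which they leave.

**Parameters.** Set
$$
\gamma=\tfrac1{200},\quad k=\Big\lceil\frac{12r}{\gamma^2}\Big\rceil,\quad\delta=\frac1{\sqrt k},\quad\xi=\gamma\delta,\quad g=\Big\lfloor\frac K{3k}\Big\rfloor,\quad N=kg,\quad N_0=\frac{\delta+2\xi}{1+2\xi}\,N.
$$
Then $\delta\le1/100$ and $\delta N\le N_0\le(1+2\gamma)\delta N$. For large $c_0$, the hypotheses give
$$
m\ge4k/\gamma,\qquad N\ge K/6,\qquad\xi g\ge\gamma K^{1/4}/6\ge1,\qquad QT\le K^2. \tag{9}
$$
Divide the horizon into $k$ nonempty phases of at most $2T/k$ rounds each. A phase contains at most $2QT/k\le\gamma^2Nm$ queries.

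**Agents.** There are always $N$ *residents*, arranged in $g$ rows of $k$, and $g$ *visitors*. Every agent has $m$ actions, one of which is *good*. Every resident also has a *spare* action, different from its good one. These labels are uniform and independent across agents. All other actions are *plain*.

In each phase, one resident of each row is chosen uniformly and independently. Its spare pair is the row's *target*. Between phases, the chosen residents and all visitors are replaced by new agents. At most $3kg\le K$ agents appear.

**Utility.** For a set of pairs, define the following normalized counts.

- $x$ and $y$ count good and plain resident pairs, divided by $N$.
- $x'$ and $y'$ count good and plain visitor pairs, divided by $g$.
- $z$ and $u$ count targets and the other spare pairs, divided by $N_0$.

For $\omega,y\ge0$, let
$$
\psi(\omega,y)=1+\xi-\big(1-(\omega-\xi)_+\big)_+(1-y)_+-(\xi-\omega)_+\max\{2\xi,\,1-y\}.
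$$
The utility during a phase is
$$
F=\psi(x,y)+x+x'+2\xi(y+y')+\min\Big\{(1+\delta)(1+\xi),\ \psi(x'+u,y')+\delta u+(1+\delta)z\Big\}. \tag{10}
$$

**Step 1: the assumptions hold.** The right derivative of $\psi$ in $\omega$ equals $\max\{2\xi,1-y\}$ on $[0,\xi)$, equals $(1-y)_+$ on $[\xi,1+\xi)$, and vanishes afterwards. The right derivative in $y$ is
$$
\big(1-(\omega-\xi)_+\big)_+\mathbf 1_{y<1}+(\xi-\omega)_+\mathbf 1_{y<1-2\xi}.
$$
Both are nonnegative and nonincreasing in both variables. Thus $\psi$, composed with nonnegative additive set functions, is monotone and submodular. Sums and truncation preserve these properties. Also $F(\emptyset)=0$, and $\psi\le1+\xi$ gives $F\le5$ on joint actions. So Assumption 1 holds with $L=U=5$.

Direct substitution shows that
$$
\psi(\omega,0)=\min\{\omega,1+\xi\}, \tag{11}
$$
$$
\psi(\omega,y)=\xi(1-2\xi)+y+2\xi\omega\qquad\text{for }\omega\le\xi,\ \ 1-2\xi\le y\le1. \tag{12}
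$$
On sets without visitors, (11) makes the last term of (10) equal to $(1+\delta)\min\{1+\xi,u+z\}$. This does not depend on which spare pairs are targets. Consecutive phases share no visitors, so Assumption 2 holds.

**Step 2: the optimum.** Let the chosen residents play their targets and all other agents their good actions. Then $x=1-\delta^2$, $x'=1$, $y=y'=u=0$, and $z=g/N_0\ge\delta/2$. By (11),
$$
\mathrm{OPT}_t\ge4+\delta/2-2\delta^2. \tag{13}
$$

**Step 3: ordinary joint actions.** Call a joint action *ordinary* if $x,x',u\le\xi/2$ and $z\le5\gamma\delta$. The fraction of its residents that play spare actions is $(u+z)N_0/N\le\xi/2$. Since $1/g\le\xi$, we have $y,y'\in[1-2\xi,1]$, and this remains true after removing one pair.

On all these sets the truncation in (10) is inactive, because $\psi\le1+\xi$, $\delta u\le\delta\xi$ and $(1+\delta)z\le\delta$. By (12),
$$
F=2\xi(1-2\xi)+(1+2\xi)(x+y+x'+y')+(\delta+2\xi)u+(1+\delta)z. \tag{14}
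$$
Suppose $A^{-i}\cup\{(i,a)\}$ is ordinary. By (14) and the choice of $N_0$, the query $F((i,a)\mid A^{-i})$ returns
$$
\frac{1+2\xi}{g}\ \text{ for a visitor},\qquad\frac{1+\delta}{N_0}\ \text{ for a target},\qquad\frac{1+2\xi}{N}\ \text{ otherwise}. \tag{15}
$$
Equation (14) also bounds the value of an ordinary joint action by $2+6\xi+10\gamma\delta=2+16\gamma\delta$. By (13), executing it costs regret at least
$$\delta/4-\delta^2-16\gamma\delta\ge\delta/8.$$

**Step 4: the learner forms only ordinary joint actions.** Fix the learner's coins. Consider the *ideal run*, in which every query is answered by (15). The learner forms at most $(Q+1)T$ joint actions, either to execute them or as $A^{-i}\cup\{(i,a)\}$ in a query. If all of them are ordinary, the real and ideal runs coincide.

We use the Chernoff bound in this form: a sum of independent indicators with mean at most $\tau/2$ reaches $\tau$ with probability at most $e^{-\tau/6}$.

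*The counts $x,x',u$.* Condition on the targets of all phases up to the current one. This fixes the joint actions of the current phase in the ideal run. Labels remain independent across agents, and the spare actions of unchosen residents remain uniform. For each such joint action, (9) gives the following bounds.

| Pairs counted | Mean at most | Threshold $\tau$ |
|---|---|---|
| good, visitors | $g/m$ | $\xi g/2$ |
| good, residents | $2N/m$ | $\xi N/2$ |
| spare, not targets | $N/m\le\gamma g/4$ | $\xi N_0/2\ge\gamma g/2$ |

Each threshold is at least twice the mean and at least $\xi g/2$. So each is exceeded with probability at most $e^{-\xi g/12}$.

*The count $z$.* Now remove that conditioning. At the start of a phase, the ideal history does not depend on the spare actions of current residents. The targets are therefore independent, each uniform among the $km$ pairs of its row. During the phase, the targets not yet found stay independent and uniform among their rows' unqueried pairs.

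When a joint action is formed, divide the rows into three classes.

1. Rows in which more than $\gamma km$ distinct pairs have been queried in this phase. The query budget allows at most $\gamma g$ of them.
2. Other rows whose target has been found. Extend the phase's queries arbitrarily until all pairs have been queried. The position of a row's target among its distinct queries is uniform on $\{1,\dots,km\}$, independently across rows. So, except with probability $e^{-\gamma g/3}$, this class has at most $2\gamma g$ rows throughout the phase.
3. The remaining rows. Given the history, their targets lie in the joint action independently, each with probability at most $k/((1-\gamma)km)\le\gamma$. Except with probability $e^{-\gamma g/3}$, at most $2\gamma g$ of them do.

Outside these exceptional events, $z\le5\gamma g/N_0\le5\gamma\delta$.

**Step 5: conclusion.** By a union bound and (9), some joint action fails to be ordinary with probability at most
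$$
5(Q+1)Te^{-\xi g/12}\le10K^2e^{-\gamma K^{1/4}/72}.
$$
Since $K\ge c_0^2$ and $\delta\ge K^{-1/4}$, this is at most $\delta/100$ for large $c_0$. Regret in any round is at least $-5$. The expected regret is therefore at least
$$
T\Big[\Big(1-\frac\delta{100}\Big)\frac\delta8-\frac{5\delta}{100}\Big]\ge\frac{\delta T}{16}\ge\frac{\gamma}{16\sqrt{13}}\sqrt{\frac{mKT}{Q}}.
$$
After averaging over the learner's coins, some fixed instance attains this bound. ∎

## Appendix C. Proof of Proposition 4

Agents arrive and leave along a depth-first traversal of a tree, a schedule also used by Chen and Peng (2022).

Choose integers $k,w$ such that $p=(1-1/k)^w$ satisfies
$$
p<\kappa+\varepsilon/2\qquad\text{and}\qquad p\,(2+w/k)>1. \tag{16}
$$
To do so, take $\sigma>0$ with $e^{-\sigma}$ slightly above $\kappa$, put $w=\lfloor\sigma k\rfloor$, and let $k$ be large. This works because $p\mapsto p(2-\ln p)$ is increasing on $(0,1)$. Let $R$ be a large integer and $d=R+w+1$.

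**Schedule.** The rounds are the strings $c\in[k]^d$ in lexicographic order. In round $c$ there is one agent of each depth $j\in[d]$, identified by the prefix $(c_1,\dots,c_{j-1})$. Each agent is thus active during an interval. Its actions are $0,1,\dots,k$.

**Cells.** For $s\in[R]$, *window* $s$ is the set of depths $\{s,\dots,s+w-1\}$. It has one cell of weight $k^{-w}$ for each string $(\zeta_s,\dots,\zeta_{s+w-1})\in[k]^w$. Such a cell is *open* for an agent of depth $j$ if $\zeta_l\ne c_l$ for every $l<j$ in the window. The actions of that agent cover the following cells, where nonexistent windows are ignored.

- Action $0$ covers the open cells of window $j-w$. If $j\le w$, it instead covers a private cell of weight $p$.
- Action $a\in[k]$ covers the open cells with $\zeta_j=a$ in every window containing $j$. It also covers all open cells of window $j-w-1$.

The utility is the total covered weight, so Assumptions 1–2 hold.

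**Utility.** The default actions cover weight $(R+w)p$. Suppose instead that the agent of each depth $j$ plays $c_j$. A cell of window $s$ is then covered at the first depth $j$ in the window with $\zeta_j=c_j$, or at depth $s+w+1$ if there is none. Hence $\mathrm{OPT}_t\ge R$, and claim 2 follows for large $R$.

**Marginal gains.** Let all agents play their defaults, and fix an agent of depth $j\le R+w$. Its default has gain $p$ in every round.

Consider an action $a\in[k]$. The open cells of window $j-w-1$ contribute nothing, since the agent of depth $j-1$ covers them. In window $s=j-l$ with $0\le l<w$, the action covers weight $(1-1/k)^l/k$. Each of these cells is covered by the default at depth $s+w$ in a fraction $(1-1/k)^{w-l}$ of the agent's rounds. The average gain of $a$ over the agent's lifetime is thus at most
$$
\sum_{l=0}^{w-1}\frac{(1-1/k)^l-p}{k}=1-p-\frac{wp}{k}<p,
$$
by (16). At depth $d$, every action has gain zero. This proves claim 1. ∎
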